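# From Fusion Centers to Fusion Networks: A Rank–Delay Law for Real-Time Estimation with Linear Gaussian Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ smart sensors monitors a time-varying state. A message takes time $\tau_c$ to travel and time $\tau_f$ to process, and each node processes one message at a time. We determine, to first order in the delays, the best real-time estimate that the network can deliver over all architectures and protocols. The sensors are linear, have independent white Gaussian noises, and may all differ. Links are reliable and parallel, any node can multicast to any others, and unread messages can be ignored. The state dimension and the integer ratio $\tau_c/\tau_f$ are fixed. We rank the sensors without reference to the dynamics, and prove that the optimal network is statistically equivalent to an ideal center that receives the $j$-th sensor with delay

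$$(\tau_c+\tau_f)\,\frac{\ln j}{2\ln\ln N}.$$

For every $\epsilon>0$, the equivalence holds up to a factor $1\pm\epsilon$ and an additive constant in the delays, and up to $\epsilon$ in total variation, uniformly over exogenous state sequences. For Gaussian states, it yields corresponding upper and lower bounds on the error covariance. Protocols whose communication pattern does not depend on the data incur delays of order at least $\ln j$.

## 1. Introduction

Robot teams, environmental monitors and power grids rely on many devices that both measure and compute. Their data are useful only while fresh, and combining them takes time. A station that reads many streams gains accuracy, but its estimate becomes stale.

Ballotta, Schenato and Carlone (2020a) introduced *processing networks* to study this conflict. In their model, each stream adds to the fusion delay of a central station, so using more sensors can increase the error. They also propose that a designer should choose when and where to compute. Their analysis, however, keeps all fusion at the station.

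Smart sensors can also fuse one another's data, and can decide from their observations whether to speak. How accurate can a real-time estimate be when all these options are available and every processed message costs time?

**Related work in estimation and control** mostly optimizes within a given architecture. Ballotta et al. (2020b) give greedy algorithms for selecting heterogeneous sensors and their preprocessing, and Ballotta et al. (2022) learn time-varying policies. Le Ny et al. (2011) obtain a tight convex relaxation for scheduling without delays. Ye et al. (2020) show that Kalman sensor selection is hard to approximate when the dimension is part of the input. Censoring (Rago et al., 1996) uses silence to save transmissions, and Barnes et al. (2020) bound the accuracy of interactive protocols under bit constraints. These works do not give the fusion latency that remains after the architecture has been optimized.

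**Related work in parallel computation** supplies our main tools. Scheduled broadcast and aggregation take logarithmic time (Bar-Noy and Kipnis, 1994; Balister et al., 2011). Building on Håstad (1986), Beame and Håstad (1989) prove that parity takes time $\Omega(\ln N/\ln\ln N)$ on polynomially many processors with concurrent writes.

The closest results concern the *coin problem*: distinguishing fair bits from identically biased ones. Each layer of an AND/OR circuit can improve the detectable bias by a factor logarithmic in its size, and no more (Ajtai and Ben-Or, 1984; Boppana, 1997; O'Donnell and Wimmer, 2007; Amano, 2009; Cohen et al., 2014). That phenomenon is the origin of the denominator in our law. Those results concern one binary decision from identically distributed inputs. Here we compare all the information available about a moving vector state, for unequal sensors and with no processors other than the sensors themselves.

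**Our contributions** are as follows. Section 2 extends processing networks to arbitrary protocols. Section 3 ranks the sensors and bounds scheduled protocols. Section 4 gives the main result: for linear Gaussian sensors, in fixed dimension and under the multicast model of Section 2, a sensor's rank determines its effective delay to first order. One protocol attains these delays for all exogenous dynamics simultaneously. Section 5 derives the optimal tracking error for identical sensors. Section 6 discusses extensions and limitations, and Section 7 concludes.

## 2. Estimation with in-network fusion: problem formulation

Time is divided into slots $k=1,2,\dots$ of length $\tau_f$. One *hop*, consisting of transmission and processing, takes

$$h=1+\tau_c/\tau_f$$

slots. We assume that $h$ is an integer.

### 2.1 Components of the Network

**Dynamical system:** The state is a sequence $x_k\in\mathbb R^n$. It is exogenous, meaning that it is deterministic or independent of the measurement noise and of the network's randomness. We impose no dynamics unless stated.

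**Smart sensors:** Node $i\in\{1,\dots,N\}$ measures

$$z_{i,k}=C_ix_k+v_{i,k},\qquad v_{i,k}\sim\mathcal N(0,I_n),\tag{1}$$

with known $C_i\in\mathbb R^{n\times n}$ and independent noises. A sensor with output matrix $\bar C_i$ and noise covariance $R_i\succ0$ is equivalent to (1) with $C_i=(\bar C_i^TR_i^{-1}\bar C_i)^{1/2}$. A pure relay has $C_i=0$.

**Communication and fusion:** In slot $k$, each node does the following.

1. It takes its measurement.
2. It chooses an ordered list of pairs $(j,k')$ with $k'\le k-h$. It processes the first pair for which node $j$ sent it a message in slot $k'$, learning the pair and the message. If there is no such pair, it learns this fact.
3. It sends arbitrary messages to any set of nodes, possibly none.

Thus a node can process one waiting message, or notice that none is waiting. Other messages can be ignored at no cost, but they cannot be counted or combined without being processed.

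A node's *view* consists of everything it has measured and learned, together with a shared random seed. A *protocol* specifies the choices above as measurable functions of the views. Memory, message size and local computation are unrestricted.

**Station:** One designated node must produce the estimate. Its view at the end of slot $t$ is $V_t$.

### 2.2 Comparison with an Ideal Center

An *ideal center* has no fusion cost and receives sensor $j$ after $d_j$ slots. Its dataset is

$$\mathcal Z_t(d)=\{z_{j,k}:1\le k\le t,\ \ t-k\ge d_j\}.$$

Negative delays therefore act as zero. For a Gaussian state process, write

$$P_t(d)=\operatorname{Cov}\big(x_t\mid\mathcal Z_t(d)\big).$$

For a linear system, this is the error covariance of the Kalman filter with delayed measurements.

We compare datasets in the sense of Le Cam (1964). Write $Y\sqsubseteq_\epsilon Z$ if some randomized map, not depending on the state, turns $Z$ into a variable whose law is within $\epsilon$ of that of $Y$ in total variation, for every state sequence. For any loss in $[0,1]$, a decision based on $Y$ can then be matched from $Z$ with additional risk at most $\epsilon$.

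**Problem 1.** Find delays such that an ideal center with those delays can simulate every protocol, while some protocol can simulate an ideal center with essentially the same delays.

## 3. Scheduled protocols: sensor ranking and logarithmic delay

Set $G_i=C_i^TC_i$ and $\Sigma_m=\sum_{i\le m}G_i$. In dimension one, sensors can be sorted by precision. In higher dimension, we repeatedly extract barycentric spanners (Awerbuch and Kleinberg, 2004).

**Lemma 1 (Ranking).** The sensors can be numbered in consecutive blocks of size $n$, the last possibly smaller, so that

$$G_j\preceq n^2\sum_{i\in\mathcal B}G_i\tag{2}$$

whenever sensor $j$ comes after block $\mathcal B$. Consequently,

$$G_j\preceq\frac{2n^3}{m}\,\Sigma_m\qquad\text{for all }j>m\ge n.\tag{3}$$

*Proof.* See Appendix A.

We use this numbering from now on. It depends only on the sensor matrices.

Call a protocol *scheduled* if, given the seed, the pair processed by each node in each slot, or its absence, does not depend on the measurements. This class includes fixed fusion trees, consensus and randomized gossip.

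**Proposition 2 (Scheduled protocols).** Let $\varphi>1$ solve $\varphi^h=\varphi^{h-1}+1$. Under a scheduled protocol, given the seed, $V_t$ depends on at most $\varphi^s$ measurements from slot $t-s$. Moreover,

$$V_t\sqsubseteq_0\mathcal Z_t(d^{\rm sch}),\qquad d_j^{\rm sch}=\log_\varphi\frac{j}{2n^3}.$$

*Proof.* See Appendix A.

The count is the postal-model recursion of Bar-Noy and Kipnis (1994). It does not improve when nodes are added.

## 4. General protocols: the rank–delay law

If transmissions depend on the data, an empty inbox conveys information about every node that might have written to it. The count in Proposition 2 then fails. The next theorem gives its replacement.

**Theorem 3 (Rank–delay law).** Consider the model of Section 2. Fix $n$, $h$ and $\epsilon\in(0,1)$. There is a constant $c=c(n,h,\epsilon)$ such that the following holds for every $N\ge3$ and all sensor matrices, ranked as in Lemma 1. Define

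$$d_j=\frac{h\ln j}{2\ln\ln N},\qquad d_j^-=(1-\epsilon)d_j-c,\qquad d_j^+=(1+\epsilon)d_j+c.$$

**(i) Fundamental limit.** Every protocol satisfies, at every time $t$,

$$V_t\sqsubseteq_\epsilon\mathcal Z_t(d^-).$$

If the state process is Gaussian, every estimate based on $V_t$ satisfies

$$\mathbb E\,(x_t-\hat x_t)(x_t-\hat x_t)^T\succeq(1-\epsilon)P_t(d^-).$$

**(ii) Achievability.** There is a protocol, not depending on the dynamics, that satisfies, at every time $t$,

$$\mathcal Z_t(d^+)\sqsubseteq_\epsilon V_t.$$

If the state process is Gaussian, this protocol admits an estimate with

$$\mathbb E\,(x_t-\hat x_t)(x_t-\hat x_t)^T\preceq(1+\epsilon)P_t(d^+).$$

*Proof.* See Appendices B and C.

In $s$ hops, the network can therefore extract the information of roughly its first $(\ln N)^{2s}$ sensors. The constant $c$ does not depend on the sensor precisions, their directions, the dynamics or the horizon. Neither stability nor observability is required.

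**Remark 1 (Separation).** To this order, network design separates from filter design. The same ranking and protocol serve all exogenous dynamics, including nonlinear ones, and all bounded losses. Only the station's decision rule changes.

**Remark 2 (Value of additional nodes).** A sensor's delay increases with its rank but decreases with $N$. Nodes with no useful measurements can thus make the other sensors' data fresher.

### 4.1 Origin of the delay

Suppose that a fraction $f\approx e^{-L}$ of a population raises an alarm. A node listening to about $Le^L$ random members hears nothing with probability about $\exp(-Le^Lf)$. This is again close to $e^{-L}$, but a small relative change in $f$ is multiplied by $L$.

A population that raises alarms upon silence therefore amplifies a signal by $L$ in one hop. With $N$ nodes, one can afford $L=(\ln N)^{1-o(1)}$. An average of $j$ sensors is needed to precision about $j^{-1/2}$, which takes about $\ln j/(2\ln L)$ hops. Appendix C turns this mechanism into a continuously running averaging scheme.

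For the converse, we give all nodes the highest-ranked measurements for free. By (3), these predict the mean of every other measurement very accurately. Appendix B shows that no protocol can detect the remaining discrepancies before the deadline.

## 5. Identical sensors: optimal tracking error

Consider

$$x_{k+1}=ax_k+w_k,\qquad w_k\sim\mathcal N(0,\sigma_w^2),\qquad |a|\ge1,$$

with white process noise and an independent Gaussian initial state. Each sensor measures $x_k$ with noise variance $\rho\sigma_w^2$.

Let $p^*$ be the infimum of $\limsup_t\mathbb E(x_t-\hat x_t)^2$ over all protocols and estimates. Define $p^*_{\rm sch}$ likewise for scheduled protocols. The open-loop prediction error over $d$ slots is

$$\pi(d)=\sigma_w^2\sum_{0\le s<d}a^{2s}.$$

**Corollary 4 (Optimal error).** Fix $a$ and $h$. Let $N\to\infty$ with $\rho\le N$ and $\ln\rho/\ln\ln N\to\infty$. Then

$$\pi\big((1-o(1))D^*\big)\le p^*\le\pi\big((1+o(1))D^*\big),\qquad D^*=\frac{h\ln\rho}{2\ln\ln N}.$$

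In particular:

| Dynamics | $p^*/\sigma_w^2$ | $p^*_{\rm sch}/\sigma_w^2$ |
|---|---|---|
| $\lvert a\rvert=1$ | $(1+o(1))\,D^*$ | at least $(1-o(1))\log_\varphi\rho$ |
| $\lvert a\rvert>1$ | $\rho^{o(1)}$ | at least $\rho^{\Omega(1)}$ |

*Proof.* See Appendix D.

For comparison, take the architecture of Ballotta et al. (2020a) with fixed preprocessing. Fusing $S$ streams costs $S$ slots, so a random walk is tracked with error of order $\sigma_w^2(S+\sqrt{\rho/S})$. The best $S$ gives order $\sigma_w^2\rho^{1/3}$. Optimizing the architecture replaces this power law by a sublogarithmic one.

## 6. Extensions and limitations

### 6.1 Anytime preprocessing

Suppose that each sample can be refined for at most $\bar\tau$ slots, and that refinement step $\tau$ at sensor $i$ yields an independent observation with matrix $C_{i,\tau}$. In the scalar case, $C_{i,\tau}=b_i^{-1/2}$ gives the variance law $b_i/\tau$ of Ballotta et al. (2020a).

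Stacking $x_k,\dots,x_{k-\bar\tau}$ puts this model in the form (1). Theorem 3 therefore applies to heterogeneous preprocessing of bounded duration, with $n(\bar\tau+1)$ in place of $n$. The constant $c$ then depends on $\bar\tau$.

### 6.2 Channel constraints and finite networks

The lower bound remains valid under any further restriction on topology, message size or computation. The matching protocol uses multicast and ignores surplus alarms. Its alarms have no content, and its other messages contain $O(\ln N)$ real numbers for fixed $n$, $h$ and $\epsilon$.

The law is asymptotic. The constants in the proof are very large, and we claim no advantage over summation trees at practical sizes. We do not determine the optimum under bounded fan-out, growing $h$, or feedback from the network to the plant.

## 7. Conclusions

For linear Gaussian sensors in fixed dimension, under the multicast model considered here, we have identified the first-order latency that no choice of architecture can remove. The $j$-th sensor is effectively delayed by $\ln j/(2\ln\ln N)$ hops. One event-triggered protocol attains these delays for all exogenous dynamics, and scheduled protocols in general cannot.

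## Appendix A. Proofs of Lemma 1 and Proposition 2

Negative powers of positive semidefinite matrices are taken on their ranges.

**Proof of Lemma 1.** Collect the rows of all sensors not yet ranked. Among these rows, choose a basis of their span with maximum volume. Its owners, completed arbitrarily to $n$ sensors or to all that remain, form the next block $\mathcal B$.

By Cramer's rule, every collected row $r$ is a combination of the basis rows with coefficients in $[-1,1]$. Hence, for every vector $u$,

$$(ru)^2\le n\sum_{i\in\mathcal B}|C_iu|^2.$$

Summing over the $n$ rows of $C_j$ proves (2). The first $m$ sensors contain at least $m/(2n)$ complete blocks, and summing (2) over them proves (3). ∎

We record a consequence, omitting the slot index. The least-squares estimate from the first $m\ge n$ sensors is

$$\tilde x^{(m)}=\Sigma_m^{-1}\sum_{i\le m}C_i^Tz_i.$$

For $j>m$, inequality (3) gives $\ker\Sigma_m\subseteq\ker C_j$. Thus $C_j(x-\tilde x^{(m)})$ is a linear function of $v_1,\dots,v_m$ alone, and

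$$|C_j(x-\tilde x^{(m)})|^2\le\frac{2n^3}{m}\chi,\qquad \chi=\Big|\Sigma_m^{-1/2}\sum_{i\le m}C_i^Tv_i\Big|^2,\qquad\mathbb E\chi\le n.\tag{4}$$

**Proof of Proposition 2.** Fix the seed. A view depends on at most one measurement of each age $s<h$. For $s\ge h$, it combines the node's previous view with at most one view that is at least $h$ slots old. By induction, it depends on at most $\varphi^{s-1}+\varphi^{s-h}=\varphi^s$ measurements of age $s$.

Let $\mathcal S$ be the corresponding set of sensors. Consider the first $|\mathcal S|(n^2+1)$ blocks, or all blocks if there are fewer. They contain $m\le2n^3\varphi^s$ sensors.

If some member of $\mathcal S$ comes later, at least $|\mathcal S|n^2$ of these blocks are disjoint from $\mathcal S$. Assign $n^2$ distinct such blocks to each later member and apply (2). In either case,

$$G:=\sum_{i\in\mathcal S}G_i\preceq\Sigma_m.$$

The ideal center knows $y=\sum_{i\le m}C_i^Tz_i\sim\mathcal N(\Sigma_mx,\Sigma_m)$ for this slot. Adding independent $\mathcal N(0,G-G\Sigma_m^{-1}G)$ noise to $G\Sigma_m^{-1}y$ gives the law $\mathcal N(Gx,G)$. This is the law of a sufficient statistic for the measurements in $\mathcal S$. The center can therefore resample those measurements in every slot and run the protocol. ∎

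## Appendix B. Proof of Theorem 3(i)

In Appendices B and C, put $\ell=\ln N$. Implied constants depend only on $n$, $h$ and $\epsilon$.

We may assume that $N$ is large. For bounded $N$, choose $c$ so that all $d_j^-\le0$, which proves (i). For (ii), let the station read batches from all sensors in turn.

### B.1 Simplification under random restrictions

A *query of width $W$* on Boolean variables is an ordered list of conjunctions, each on at most $W$ distinct variables, ending with the empty conjunction. Its answer is the position of the first true conjunction.

A *$q$-restriction* independently leaves each variable free with probability $q$ and otherwise assigns it a uniform value.

The next lemma adapts Håstad's switching lemma to several adaptive queries. The proof is the encoding argument of Razborov (1995). Kumar (2023) gives a related extension.

**Lemma 5.** Let a function be determined by at most $A$ adaptively chosen queries of width $W$, and set $q=1/(64W)$. Except with probability $2^{A-W}$, its $q$-restriction has a decision tree of depth at most $W$.

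*Proof.* For a restriction $\varrho$, build a tree as follows. In the current query, take the first conjunction not falsified by the values known so far. If it has no free variables, it is the answer, and we pass to the next query. Otherwise, read all its free variables, called a *batch*, and repeat.

Suppose the depth exceeds $W$. Choose a long path and truncate it after $W$ variables. Extend $\varrho$ to $\varrho^*$ by giving each of these variables the value demanded by the conjunction of its batch.

Describe the path by a word. Write a separator whenever a query is answered. For each variable read, write its position in the conjunction, its value on the path, and whether it ends its batch. After padding to $A$ separators, the number of possible words is at most

$$\binom{W+A}{W}(4W)^W\le2^A(8W)^W.$$

The word and $\varrho^*$ determine $\varrho$. Indeed, suppose the earlier batches have been recovered, and replace their values in $\varrho^*$ by their path values. The resulting assignment falsifies every conjunction that the tree currently skips. It does not falsify the conjunction that the tree selects, whose free variables are either set as demanded or still free. We can therefore identify that conjunction. The word then identifies its batch or tells us to pass to the next query. Freeing all recovered variables gives $\varrho$.

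Finally,

$$\Pr(\varrho)=\Big(\frac{2q}{1-q}\Big)^W\Pr(\varrho^*)\le(4q)^W\Pr(\varrho^*).$$

Summing over words and over $\varrho^*$ gives the bound $2^A(32qW)^W=2^{A-W}$. ∎

### B.2 Perturbations that cannot be detected in time

Fix $t$. *Epoch $s$* consists of the slots $k$ with $\lfloor(t-k)/h\rfloor=s$.

**Lemma 6.** Let $D,W$ be positive integers, $q=1/(64W)$, and $\eta\in(0,1)$. Consider two product laws for the measurements, with factors $Q_{i,k}$ and $Q'_{i,k}$. Suppose that they agree in epochs $s\ge D$, and that in each epoch $s<D$,

$$\Big|\frac{dQ'_{i,k}}{dQ_{i,k}}-1\Big|\le\beta_s:=\eta q^{s+1}.$$

Under any protocol, the two laws of $V_t$ differ in total variation by at most

$$W\eta+ND\,2^{2h+1-W}.$$

*Proof.* For each measurement in an epoch $s<D$, draw two candidates $Z^\pm$ from the probability laws $Q\pm(Q'-Q)/\beta_s$. Let a bit select one of them. A uniform bit produces $Q$. A bit forced to $+$ with probability $\beta_s$, and otherwise uniform, produces $Q'$.

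Condition on the candidates, the seed and all older measurements. Every view is now a function of the bits.

For $s=D-1,\dots,0$, apply a fresh $q$-restriction to the still-free bits of epochs $s,\dots,D-1$. We claim that after this step, every view at the end of epoch $s$ has a decision tree of depth at most $W$, with failure probability at most $N2^{2h+1-W}$ per step.

The views at the end of epoch $D$ are constant. Suppose the claim holds for epoch $s+1$. A message processed in epoch $s$ was sent by the end of epoch $s+1$, so the leaf reached in its sender's tree determines its existence and content.

Replace each pair on the reader's list by the sender's leaves at which that message exists. This gives a query of width $W$ whose answer determines the outcome of the read. The reader's earlier view takes one further query, as does each of its own new bits. Its new view is thus determined by at most $2h+1$ adaptive queries. Lemma 5 and a union bound over the nodes prove the claim.

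Assign uniform values to the bits that remain free. All bits are then independent and uniform, which gives the first law. Next, overwrite each of those remaining bits by $+$ with probability $\eta$. A bit of epoch $s$ is overwritten with overall probability $\eta q^{s+1}$, independently of the other bits and of its value. This gives the second law.

If the claim holds at every step, $V_t$ can change only when one of the at most $W$ bits on its decision path is overwritten. This has probability at most $W\eta$. ∎

### B.3 The simulator

Choose

$$W=\lceil3\ell\rceil,\qquad D=\lceil\ell\rceil,\qquad\eta=\ell^{-2},\qquad r_s=\min\{N,\lceil\ell^{12}q^{-2s}\rceil\}.$$

In epoch $s$, call the measurements of the first $r_s$ sensors *revealed*. All measurements in epochs $s\ge D$ are revealed.

If $z_{j,k}$ is revealed, then for large $N$,

$$t-k\ge hs\ge h\,\frac{\ln j-\ln(2\ell^{12})}{2\ln(64W)}\ge(1-\epsilon)d_j-7h.$$

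Thus the revealed data belong to $\mathcal Z_t(d^-)$ when $c\ge7h$.

The simulator keeps the revealed measurements and replaces every other one by

$$C_j\tilde x_k^{(r_s)}+\text{independent }\mathcal N(0,I_n)\text{ noise}.$$

It then runs the protocol.

Fix the state sequence. By Markov's inequality, with probability $1-O(1/\ell)$ the variable $\chi$ in (4) is at most $\ell^2$ in each of the last $hD$ slots. Condition on revealed data for which this holds.

The true and simulated measurements now have product laws. For an unrevealed measurement in epoch $s$, the two Gaussian means differ by a vector $\mu$ with

$$|\mu|=O(\ell^{-5}q^s).$$

Their log-likelihood ratio $\Lambda$ has variance $|\mu|^2$ and mean $\pm|\mu|^2/2$ under the two laws. The event $|\Lambda|>\ell|\mu|$ therefore has the same probability under both, at most $2e^{-(\ell-1)^2/2}$.

On that event, replace the true density by the simulated one. This gives a probability law whose likelihood ratio to the simulated law differs from one by at most

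$$2\ell|\mu|=O(\ell^{-4}q^s)\le\eta q^{s+1}.$$

Lemma 6 applies. The distance between the true and simulated views is consequently at most

$$O(1/\ell)+2NhD\,e^{-(\ell-1)^2/2}+W\eta+ND\,2^{2h+1-W}=O(1/\ell).\tag{5}$$

This proves the first assertion of (i).

### B.4 The covariance bound

Let the state process be Gaussian. Fix $u\in\mathbb R^n$ and put $\varsigma^2=u^TP_t(d^-)u$.

Apply the given estimator to the simulated view. Its error in direction $u$ is $\varsigma\xi$, with $\xi$ standard Gaussian, plus an independent variable. Among intervals of a given length, the centered one has the largest Gaussian probability. Hence the squared error, truncated at $\sqrt\ell\,\varsigma^2$, has mean at least $\varsigma^2\,\mathbb E\min\{\xi^2,\sqrt\ell\}$.

Bound (5) holds for every state sequence, so it also holds for the joint law of the state and the view. For the true view, therefore,

$$\mathbb E\big(u^T(x_t-\hat x_t)\big)^2\ge\varsigma^2\Big(\mathbb E\min\{\xi^2,\sqrt\ell\}-O(\ell^{-1/2})\Big)\ge(1-\epsilon)\varsigma^2.\qquad∎$$

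## Appendix C. Proof of Theorem 3(ii)

Set $L=\lceil\ell/(\ln\ell)^2\rceil$. Then $\ln L\sim\ln\ell$ and $e^L=N^{o(1)}$, while $e^L$ eventually exceeds every fixed power of $\ell$.

### C.1 Averaging by alarms

The elementary step below is probabilistic amplification, as in Valiant (1984), Ajtai and Ben-Or (1984), and Amano (2009). We need a numerical average, which requires many threshold comparisons. Sharing their early stages keeps the number of nodes small enough.

**Lemma 7.** Let $1/N\le\delta\le1$, and let some source nodes hold numbers in $[-1,1]$ with mean $\bar u$. Using $O(e^L\ell^4\delta^{-2})$ further nodes and at most

$$\frac{\ln(12/\delta)}{\ln(L/4)}+6$$

hops, one node can obtain $\hat u\in[-1,1]$ with $\Pr(|\hat u-\bar u|>\delta)\le N^{-3}$. A new instance can start in every slot.

*Proof.* Put $\gamma_r=(4/L)^r$, and let $R$ be the least integer with $\gamma_R\le\delta/12$.

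A *population of stage $r$* has $\lceil e^L\ell^2\gamma_r^{-2}\rceil$ nodes. Its *level* is $y$ if the fraction raising an alarm is $e^{y-L}$. We allow $y=-\infty$.

*Concentration.* Suppose that its nodes alarm independently with probability $e^{\bar y-L}$. If $\theta\in[-1,1]$ and $|\bar y-\theta|\ge2\gamma_r$, then

$$y\text{ is on the same side of }\theta\text{ as }\bar y,\qquad |y-\theta|\ge\gamma_r,\tag{6}$$

except with probability $e^{-\ell^2/250}$.

To see this, reduce by stochastic monotonicity to $\bar y=\theta\pm2\gamma_r$. The expected count is then at least $e^{-3}\ell^2\gamma_r^{-2}$. Failure requires a one-sided relative deviation of at least $\gamma_r/2$, so Chernoff's bound applies.

*Input.* There is one population of stage $R$. Each of its nodes reads a uniformly random source, obtains its number $u'$, and alarms with probability $e^{-L}(1+u'/2)$. Thus $\bar y=\ln(1+\bar u/2)$.

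Take the grid $-1,-1+\delta/2,\dots$ in $[-1,1]$. Give grid point $u$ the initial threshold $\theta=\ln(1+u/2)\in[-1,1]$. If $|\bar u-u|\ge\delta/2$, then $|\bar y-\theta|\ge\delta/6\ge2\gamma_R$, so (6) applies.

*Amplification.* A population of stage $r\ge1$ has $2L+1$ children of stage $r-1$, one for each center $y_0\in\{-1,-1+1/L,\dots,1\}$.

Each node of a child listens to a Poisson number, with mean $Le^{L-y_0}$, of independent uniform members of the parent. It alarms exactly when all are silent. Given the parent's alarms, these decisions are independent and have probability

$$\exp(-Le^{y-y_0})=e^{f(y)-L},\qquad f(y)=L(1-e^{y-y_0}).$$

Pass a threshold $\theta$ to the child with the nearest center, and replace it by $f(\theta)\in[-1,1]$. The map $f$ is decreasing, and $|f'|\ge L/2$ on $[\theta-\gamma_r,\theta+\gamma_r]$. Therefore

$$|y-\theta|\ge\gamma_r\quad\Longrightarrow\quad|f(y)-f(\theta)|\ge2\gamma_{r-1}.$$

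By (6), the comparison passes to the child with its sign reversed. At stage zero, its margin is at least one.

*Readout.* For each grid point, let $\theta$ be its final threshold. A *test* consists of $\lceil e^L\rceil$ nodes that listen to the final population as above, with $y_0=\theta$, followed by one node that alarms if all of them are silent.

If $y\ge\theta+1$, the test alarms with probability at least $1-2e^{-(e-1)L}\ge1/2$. If $y\le\theta-1$, it alarms with probability at most $\exp(-e^{L/2})$.

Run $\lceil\ell^2\rceil$ independent tests. A node checks whether any of them alarms, and so decides the comparison with error probability $e^{-\Omega(\ell^2)}$. Taking the $R$ sign reversals into account, it sends a message exactly when it concludes that $\bar u>u$.

The output node lists these nodes in decreasing order of $u$. It returns the first grid point that sent a message, or $-1$ if none did. If all comparisons with $|\bar u-u|\ge\delta/2$ are correct, the error is at most $\delta$. A union bound over the grid and the stages gives failure probability at most $N^{-3}$.

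*Resources.* Passing to the next stage multiplies the number of populations by $2L+1$ and, up to rounding, divides their size by $(L/4)^2$. The total sizes of the stages therefore decrease geometrically. Since $\gamma_R^{-1}\le3L/\delta$, their sum is $O(e^L\ell^4\delta^{-2})$. Readout uses $O(e^L\ell^2/\delta)$ more nodes.

There are $R+5$ hops. Each node performs one read per instance at a fixed time offset, so instances can start in consecutive slots. ∎

### C.2 The protocol

A node can read a constant number of streams in turn, with each message carrying the values not yet read. This adds constant delay and sustains one value per stream per slot. A tree of arity nine can thus sum $g$ streams exactly, with delay $O(\ln2g)$ and at most $g/8+O(\ln2g)$ nodes.

Each physical node receives at most one of the processing roles below. It also sends its own measurements to the summation nodes that need them.

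Put

$$K=\lceil\ell^2\rceil,\qquad m_s=\min\{N,nK^s\}.$$

Tier $0$ contains the first $n$ sensors and is summed exactly. Tier $s\ge1$ contains the ranks in $(m_{s-1},m_s]$. There are $O(\ell)$ nonempty tiers. We describe how tier $s\ge1$ handles the measurements from one slot.

**Grouping.** Set $g=1$ if $m_s\le\sqrt N$, and $g=\lceil e^{2L}\rceil$ otherwise. For large $N$, we have $ng\le m_{s-1}$.

Split the tier into $M\le2m_s/g$ groups of size at most $g$. Summation trees compute the reference $\tilde x=\tilde x^{(ng)}$ and each group's sum $\sum C_i^Tz_i$. A group head then forms

$$U=\Sigma_{m_s}^{-1/2}\sum_{i\in\text{group}}C_i^T(z_i-C_i\tilde x).$$

This is a centered Gaussian vector whose law does not depend on the state. By (3) and (4),

$$\|\Sigma_{m_s}^{-1/2}C_i^T\|^2=O(1/m_{s-1}),\qquad\mathbb E|C_i(x-\tilde x)|^2=O(1/g).$$

Using independence for the sensor noises and the triangle inequality for the reference errors, we get

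$$\|U\|_{L^2}=O\big(\sqrt{g/m_{s-1}}\big)=O(\ell/\sqrt M).$$

**Averaging.** Clip each coordinate of $U$ at $\pm\ell^2/\sqrt M$ and rescale it to $[-1,1]$. Apply Lemma 7 to each coordinate with $\delta=\ell^{-5}/\sqrt M$. Undoing the scaling and multiplying by $M$ gives an estimate $\hat U$ of $\sum_{\rm groups}U$ with

$$\Big\|\hat U-\sum_{\rm groups}U\Big\|_{L^2}=O(\ell^{-3}).\tag{7}$$

Indeed, successful averaging contributes at most $\ell^{-3}$ per coordinate. Failure has probability at most $N^{-3}$ and contributes at most $2\ell^2\sqrt M$. Clipping contributes $e^{-\Omega(\ell^2)}$ in $L^2$.

A tier head outputs

$$\Sigma_{m_s}^{1/2}\hat U+(\Sigma_{m_s}-\Sigma_{m_{s-1}})\tilde x.$$

This equals the tier's sum $\sum C_i^Tz_i$, plus $\Sigma_{m_s}^{1/2}$ times the error in (7).

**Delivery.** Collectors each read $\lceil8/\epsilon\rceil$ consecutive tiers. They feed a chain, with the lowest tiers nearest the station. Each chain node alternates between its collector and the next chain node, forwarding all new values. This takes at most $2h$ slots per chain node, and so adds at most $\epsilon hs/4+O(1)$ slots for tier $s$.

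A separate tree computes the exact sum over all $N$ sensors, with delay $O(\ell)$. The station alternates between this tree and the chain.

**Number of nodes.** For every tier,

$$M\le2\max\{\sqrt N,Ne^{-2L}\}.$$

Its averaging uses $O(e^L\ell^{14}M)$ nodes, which totals $o(N)$ over all tiers. The group trees together use at most $N/8+o(N)$ nodes, as does the exact tree. All other roles use $o(N)$ nodes. The construction therefore fits in the network.

**Delay.** Since $\ln M\le s\ln K+O(1)$, Lemma 7 uses at most

$$\frac{\frac12\ln M+5\ln\ell+\ln12}{\ln(L/4)}+6\le(1+o(1))s+O(1)$$

hops. Grouping takes constant time when $g=1$. Otherwise it takes $O(L)=o(s)$ slots, because $s=\Omega(\ell/\ln\ell)$.

All tiers up to $s$ thus reach the station within $(1+\epsilon/2)hs+O(1)$ slots. A sensor $j$ in tier $s$ satisfies $hs\le d_j+h$. For a suitable $c$, its tier and all earlier tiers arrive within $d_j^+$ slots.

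### C.3 Statistical guarantees

For each slot $k$ from which data have arrived, let $m(k)$ be the number of leading sensors covered at time $t$. This number is deterministic. The statistic

$$Y_k=\Sigma_{m(k)}^{-1/2}\sum_{i\le m(k)}C_i^Tz_{i,k}$$

is sufficient for those measurements. It equals $\Sigma_{m(k)}^{1/2}x_k$ plus standard Gaussian noise on the range of $\Sigma_{m(k)}$. Over all slots, the covered measurements include $\mathcal Z_t(d^+)$.

The station knows $\hat Y_k=Y_k+e_k$. The exact tree makes $e_k=0$ outside the last $O(\ell)$ slots. In the remaining slots, (7) and $\|\Sigma_{m(k)}^{-1/2}\Sigma_{m_s}^{1/2}\|\le1$ give $\|e_k\|_{L^2}=O(\ell^{-2})$. Hence, for every state sequence,

$$\sum_k\mathbb E|e_k|^2=O(\ell^{-3}).\tag{8}$$

To simulate the ideal center, add independent Gaussian noise of variance $\ell^{-2}$ to each recent $\hat Y_k$, on the appropriate range. By (8), the resulting joint law is within $O(\ell^{-1/2})$ in total variation of the law obtained by adding the same noise to the $Y_k$.

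The latter is within $O(\ell^{-1})$ of the law of the $Y_k$, since only $O(\ell)$ unit variances change, each by $\ell^{-2}$. Resampling the measurements from their sufficient statistics proves $\mathcal Z_t(d^+)\sqsubseteq_\epsilon V_t$.

Finally, let the state process be Gaussian. Then

$$\mathbb E[x_t\mid(Y_k)_k]=b_t+\sum_kF_kY_k,$$

where $F_k$ vanishes on $\ker\Sigma_{m(k)}$. The error covariance $P$ satisfies $P\preceq P_t(d^+)$. The measurement noise is independent of the state, so its contribution gives $\sum_kF_kF_k^T\preceq P$.

Substitute $\hat Y_k$ for $Y_k$. By Cauchy–Schwarz and (8), for every $u$,

$$\|u^T(x_t-\hat x_t)\|_{L^2}\le\big(1+O(\ell^{-3/2})\big)\sqrt{u^TPu}.$$

This proves the covariance assertion. ∎

## Appendix D. Proof of Corollary 4

Fix a small $\epsilon>0$. An ideal center can average $\lceil\rho\rceil$ measurements of age $d=\lceil d^+_{\lceil\rho\rceil}\rceil$ and predict forward. Its error is at most

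$$a^{2d}\sigma_w^2+\pi(d)=\pi(d+1).$$

Theorem 3(ii) gives $p^*\le(1+\epsilon)\pi(d+1)$, where $d=(1+\epsilon+o(1))D^*$.

For the lower bounds, suppose that a fixed set of at most $m$ measurements is available from each of the last $d$ slots. Reveal $x_{t-d}$. The last $d$ states then have conditional covariance $\Gamma$ with $\operatorname{tr}\Gamma\le d\pi(d)$. Their posterior covariance is at least

$$\Big(\Gamma^{-1}+\frac{m}{\rho\sigma_w^2}I\Big)^{-1}\succeq\frac{\Gamma}{1+m\operatorname{tr}\Gamma/(\rho\sigma_w^2)}.$$

The error in estimating $x_t$ is therefore at least

$$\frac{\pi(d)}{1+m\,d\,\pi(d)/(\rho\sigma_w^2)}.\tag{9}$$

Apply this to $\mathcal Z_t(d^-)$ with $d=\lfloor(1-3\epsilon)D^*\rfloor$. Since $D^*\to\infty$, eventually $m\le\rho^{1-\epsilon}$. Since $d=o(\ln\rho)$, we also have $d\pi(d)/\sigma_w^2=\rho^{o(1)}$. Theorem 3(i) now gives

$$p^*\ge(1-\epsilon-o(1))\pi(d).$$

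The ratio $\pi(d)/d$ is nondecreasing on the positive integers, so the multiplicative factors can be absorbed into the argument of $\pi$. Letting $\epsilon\to0$ proves the bounds on $p^*$.

For a scheduled protocol, condition on the seed. Proposition 2 allows $m=\varphi^d$ in (9). If $|a|=1$, choose $d=\lfloor(1-\epsilon)\log_\varphi\rho\rfloor$. If $|a|>1$, choose $d=\lfloor\kappa\ln\rho\rfloor$ with $0<\kappa<1/\ln(\varphi a^2)$. In both cases, the denominator of (9) tends to one, which gives the stated bounds. ∎
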